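# How correlated can stationary points be when equilibrium is trivial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations indicate that the saddles of a mixed spherical model can be correlated even though its equilibrium states are not. We prove that trivial equilibrium limits neither the size nor the depth of this effect. We embed an arbitrary polynomial spherical model without field in a host of large degree $s$, which has at most one step of replica symmetry breaking at every temperature. The quenched complexity of the host, resolved by energy and stability, reproduces the entropy of the embedded model, with an error that vanishes when $s\to\infty$ after the dimension. The annealed complexity can then be wrong by almost its largest possible value. The overlap distribution of stable minima can be made to approximate the Parisi measure of any such model, including one with continuous support. For saddles we prove the same after an arbitrarily weak random reweighting. The main tool is an equidistribution theorem for the stationary points of pure models of large degree.

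---

The number of stationary points is the usual measure of how rugged a random landscape is. Its mean, which defines the annealed complexity, is given by the Kac–Rice formula [2,3]. Its typical value, which defines the quenched complexity, is much harder to obtain. The two are known to agree in the pure spherical models at low energy [4], and at all energies above the ground state when the degree is at least 32 [5]. In mixed models, second moments match near the ground state of almost pure mixtures [6] and for maxima of given radial derivative [7], and the annealed complexity vanishes at a one-step ground state [8]. In the other direction, some mixtures have positive annealed complexity below their ground state [3]. The general quenched complexity has been treated with replicas [9,10].

Kent-Dobias [1] used that method to argue that a simple equilibrium does not justify the annealed count. He found models whose equilibrium states are uncorrelated, but where some saddles near the line of zero complexity show one step of replica symmetry breaking (1RSB). The affected region in those examples is thin, and one step is expected to suffice there. Equilibrium might therefore still bound the error of the annealed count, or the number of steps needed to correct it.

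In this paper, we prove that it bounds neither. The stationary points of a pure model of large degree are spread so evenly that they sample the level sets of any independent function. If a small multiple of that function is added to the landscape, the equilibrium stays trivial, but the value of the function can be read from the energy and stability of each stationary point. The stationary points then inherit its glassy order.

We work on the unit sphere in $\mathbb R^N$, with uniform probability measure $\operatorname{vol}$. Let $h_p(x)=N^{-1/2}\langle J_p,x^{\otimes p}\rangle$, where the tensors $J_p$ have independent standard normal entries. The *guest* is any nonzero model
$$G=\sum_{p=2}^Da_ph_p,\qquad \mathbb E\,G(x)G(x')=\frac1Ng(x\cdot x'),\qquad g(q)=\sum_{p=2}^Da_p^2q^p .$$
For $s\ge2D$ and $0<\varepsilon\le1$, its *host* is the mixed spherical model
$$H=h_s+\varepsilon\sum_{p=2}^D\frac{s}{s-p}\,a_ph_p, \tag{1}$$
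whose covariance function we call $f$. The guest $g=q^3$ gives the $3+s$ models of [1].

We use the following facts about equilibrium [11–13]. For a model $\Xi$ with covariance function $\xi$, the free energy $\frac1N\log\int e^{N\Xi}d\operatorname{vol}$ converges almost surely to
$$F(\xi)=\min_\nu\frac12\left[\xi(1)-\int\xi\,d\nu+\int_0^1\Big(\frac1{\hat\nu(q)}-\frac1{1-q}\Big)dq\right],\qquad \hat\nu(q)=\int_q^1\nu[0,r]\,dr . \tag{2}$$
The minimum is over probability measures on $[0,1]$. The unique minimizer, the Parisi measure, has support in $[0,1)$. By compactness and lower semicontinuity, it is weakly continuous in $\xi$.

We say that $f$ has *trivial equilibrium* if, for every $\beta$, the Parisi measure of $\beta^2f$ is supported on zero and at most one other point, and the ground state is also 1RSB. This is the notion used in [1]: distinct states are orthogonal.

**Theorem 1.** *If $\varepsilon^2\le1/(100\,g''(1)\log s)$, the host has trivial equilibrium.*

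A stationary point has energy density $E=H(x)$ and stability $\mu=-x\cdot\nabla H(x)$. The bulk spectrum of its Hessian is a semicircle of radius $\mu_{\rm m}=2\sqrt{f''(1)}$ centered at $\mu$. We use the linear coordinates
$$u=\frac{E+\mu/s}{\varepsilon},\qquad m=\frac\mu s .$$
By Euler's identity, the coefficients in (1) give exactly $u=G(x)$. Since $\mu_{\rm m}/s\to2$, at large $s$ the range $|m|<2$ describes saddles with every fraction of downward directions, and $m>2$ describes stable minima. Let $\mathcal N(U,I)$ count the stationary points with $u\in U$ and $m\in I$.

Let $\Omega(m)=\frac1{2\pi}\int_{-2}^2\log|m+\lambda|\sqrt{4-\lambda^2}\,d\lambda$, and set
$$\theta(m)=\frac{1-m^2}2+\Omega(m),\qquad S(u)=\inf_{\beta\in\mathbb R}\big[F(\beta^2g)-\beta u\big].$$
The function $\theta$ is strictly concave and equals $-m^2/4$ on $[-2,2]$. The function $S$ is the microcanonical entropy of the guest. It is finite on $(-u_*,u_*)$, where $u_*=\lim_N\max G$. We write $\theta(I)$ and $S(U)$ for suprema over intervals. "With high probability" always refers to $N\to\infty$ at fixed $s$.

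**Theorem 2.** *Fix $g$, a bounded open interval $I$, and $\delta>0$. For all large $s$, all $\varepsilon\in(0,1]$, and every open interval $U$ with $S(U)>-\frac12\log(s/\log^3s)$, with high probability*
$$\Big|\frac1N\log\mathcal N(U,I)-\frac12\log s-\theta(I)-S(U)\Big|\le\delta .$$

To describe correlations, we sample from the stationary points with $m\in I$, with probability proportional to
$$\exp N\big[\beta u(x)+y\,m(x)+t\,h'(x)\big]. \tag{3}$$
Here $h'=\sum_{p\ge2}2^{-p}h_p'$ is built from independent copies of the $h_p$. At $t=0$ the exponent is a linear function of $E$ and $\mu$, so (3) is the canonical ensemble of stationary points. Let $m_y$ maximize $\theta(m)+ym$. Then $|y|<1$ selects saddles, with $m_y=2y$, and $y>1$ selects stable minima, with $m_y=y+1/y$. Brackets denote averages over independent samples $x^i$ from (3), and $q_{ij}=x^i\cdot x^j$.

**Theorem 3.** *Fix $g$, $\beta>0$, $y$, and a bounded open interval $I\ni m_y$, and let $\varepsilon\in(0,1]$ depend arbitrarily on $s$. Let $\nu_t$ be the Parisi measure of $\beta^2g+t^2\sum_{p\ge2}4^{-p}q^p$. Take $N\to\infty$ and then $s\to\infty$, along any subsequences.*

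*(a) If $t>0$, the law of $(q_{ij})$ under $\mathbb E\langle\cdot\rangle$ converges to the ultrametric overlap array of the Ruelle cascade with overlap law $\nu_t$. Moreover, $\nu_t\to\nu_0$ as $t\to0$.*

*(b) If $t=0$ and $y>1$, the samples are local minima with probability tending to one, and $\mathbb E\langle q_{12}^p\rangle\to\int q^pd\nu_0$ for every $p$ with $a_p\ne0$.*

**Corollary 4.** *Let $\nu$ be the Parisi measure of any guest at any positive temperature. There are models with trivial equilibrium in which an ensemble (3) of stable minima, with $t=0$, has overlap law arbitrarily close to $\nu$ for all large $N$. For every $k$ there is such a model, with no quadratic term, in which each of $k$ disjoint intervals of overlaps holds a nonvanishing fraction of the pairs.*

We begin the proofs with the equilibrium. The guarantee used in [1] is convexity of $\chi=(f'')^{-1/2}$ on all of $[0,1]$ [11]. We show that convexity is needed only where $\chi$ is below the critical inverse temperature
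$$\beta_c=\inf_{0<q<1}\sqrt{\psi(q)/f(q)},\qquad \psi(q)=-\log(1-q)-q .$$
The argument compares $\chi$ with a concave function, as in [15].

Let $\nu$ be the Parisi measure of $\beta^2f$, and put
$$X=\beta\hat\nu,\qquad \Phi(q)=f(q)-\int_0^q\frac{q-r}{X(r)^2}\,dr .$$
The function $X$ is concave, nonincreasing, and affine on gaps in the support of $\nu$. Every point of the support maximizes $\Phi$ [12, Proposition 2.1]. At zero temperature the same statements hold for the limiting function $X$, with $q=1$ counted as a point of the support and $\Phi'(1)=0$ [14].

**Lemma 5.** *Suppose $f$ has a term of degree at least three. Then $X\le\beta_c$ at every temperature. If $\chi$ is strictly convex on the interval $\{\chi\le\beta_c\}$, the equilibrium is trivial.*

*Proof.* Suppose the smallest point $q_0$ of the support were positive. Then $X$ is constant on $[0,q_0]$, so $\Phi'$ is strictly convex there and vanishes at both ends. This gives $\Phi(0)>\Phi(q_0)$, a contradiction. Hence $0$ is in the support and $\Phi\le0$. Concavity gives $X(r)\ge(1-r)X(0)$, so $f\le\psi/X(0)^2$ and $X\le X(0)\le\beta_c$.

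If the support had three points, both $\Phi$ and $\Phi'$ would vanish at each. By Rolle's theorem, $\Phi''=\chi^{-2}-X^{-2}$ would have four distinct zeros, all lying in $\{\chi\le\beta_c\}$. But $X-\chi$ is strictly concave there, and has at most two zeros. ∎

*Proof of Theorem 1.* Taking $q=1-1/s$ shows $\beta_c^2\le4\log s$. On $\{\chi\le\beta_c\}$ we thus have $f''\ge1/(4\log s)$. The guest contributes at most $4\varepsilon^2g''(1)\le f''/6$ to this. Consequently $qf'''\ge\frac56(s-2)f''$, while always $q^2f''''\le(s-2)^2f''$. So $3(f''')^2>2f''f''''$, which is $\chi''>0$. ∎

Theorems 2 and 3 rest on the following statement about pure models.

**Theorem 6.** *Fix $K$, $\delta>0$, and a bounded open interval $I$. The following holds for all large $s$. Let $V=V_N$ be deterministic smooth functions on the sphere whose first three derivatives are bounded by $K$ in operator norm. Let $A=A_N$ be deterministic Borel sets with*
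$$\operatorname{vol}A\ge(\log^3s/s)^{N/2}.$$
*Let $\mathcal N$ count the stationary points of $h_s+V$ in $A$ with $-h_s\in I$. Then with high probability*
$$\Big|\frac1N\log\frac{\mathcal N}{\operatorname{vol}A}-\frac12\log s-\theta(I)\Big|\le\delta .$$

The volume condition is sharp up to the logarithm: by (4) below, a set of volume $(2s)^{-N/2}$ typically contains no such point.

A direct second moment does not give high probability. If $A$ is clustered, the gradients at its points share a common part, which can make the second moment exponentially too large. We will remove that part by conditioning. Three estimates are needed first.

Below, $n=N-1$. Constants $C$ are independent of $s$ and $N$, while $C_s$ may depend on $s$. An error is $o_s(1)$ if its upper limit in absolute value as $N\to\infty$ tends to zero as $s\to\infty$. A GOE matrix is $n\times n$, with off-diagonal variance $1/N$.

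**Lemma 7.** *Let $M$ be a Gaussian symmetric matrix with mean $m+B$, where $\|B\|\le\omega$. Suppose its covariance lies between $1-\omega$ and $1$ times that of the GOE. Then $\frac1N\log\mathbb E|\det M|$ and $\frac1{2N}\log\mathbb E\det^2M$ tend to $\Omega(m)$ as $N\to\infty$ and then $\omega\to0$, uniformly for bounded $m$.*

*Proof.* Write $M=m+\sqrt{1-\omega}\,W+B'$, with $W$ a GOE matrix, $B'$ independent of $W$, and $\mathbb E\|B'\|_{\rm HS}^2\le C\omega N$. By the Hoffman–Wielandt inequality, the mean spectral measure of $M$ is within Wasserstein distance $C\sqrt\omega+o(1)$ of the shifted semicircle.

The mean spectral density of a GOE matrix plus any fixed symmetric matrix is bounded by a universal constant [16]. Hence $\frac1N\mathbb E\log|\det M|\to\Omega(m)$, and Jensen's inequality gives the lower bounds.

For the upper bounds, $\ell=\sum_i\log\max(|\lambda_i|,\eta)$ is a $\sqrt N/\eta$-Lipschitz function of $M$. Gaussian concentration gives $\log\mathbb Ee^{2\ell}\le2\mathbb E\ell+4/\eta^2$. Let $\eta\to0$ last. ∎

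**Lemma 8.** *Let $Z=(Y,W)$ and $Z'=(Y',W')$ be centered, jointly Gaussian, and each nondegenerate, with $Y,Y'\in\mathbb R^N$. Suppose linear functions of $Z$ and of $Z'$ have correlation at most $\tau\le\frac12$. For $\Delta\ge0$ put $\rho=p_Y(b)\,\mathbb E[\Delta(W)\mid Y=b]$, where $p_Y$ is the density of $Y$. Assume*
$$b^{\mathsf T}\operatorname{Cov}(Y)^{-1}b\le\Lambda N,\qquad \mathbb E[\Delta^2\mid Y=b]\le e^{\Lambda N}\,\mathbb E[\Delta\mid Y=b]^2,$$
*and the same for primed quantities. Then*
$$p_{Y,Y'}(b,b')\,\mathbb E[\Delta\Delta'\mid Y=b,Y'=b']\le e^{(1+3\Lambda)\tau N}\rho\rho' .$$

*Proof.* The correlation bound lets us write $Z=Z_0+Z_1$ and $Z'=Z_0'+Z_1'$, where $Z_0$, $Z_0'$ and the pair $(Z_1,Z_1')$ are independent, $\operatorname{Cov}Z_1=\tau\operatorname{Cov}Z$, and $\operatorname{Cov}Z_1'=\tau\operatorname{Cov}Z'$. Given $(Z_1,Z_1')$, the left side factorizes. By Cauchy–Schwarz, it therefore suffices to treat the case where $Z'$ is a copy of $Z$ with cross-covariance $\tau\operatorname{Cov}Z$, and $b'=b$, $\Delta'=\Delta$.

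In that case $p_{Y,Y'}(b,b)\le(1-\tau^2)^{-N/2}e^{\tau\Lambda N}p_Y(b)^2$. Given $Y=Y'=b$, the vectors $W,W'$ are $\tau$-correlated copies, each with the law of $W$ given $Y=b$. Gaussian hypercontractivity [17] and Hölder's inequality give
$$\mathbb E[\Delta\Delta'\mid Y=Y'=b]\le\|\Delta\|_{1+\tau}^2\le\|\Delta\|_1^2\big(\|\Delta\|_2/\|\Delta\|_1\big)^{4\tau}\le e^{2\tau\Lambda N}\|\Delta\|_1^2 .\qquad ∎$$

**Lemma 9.** *Let $0<r<1$. For large $N$, the expected number of pairs $x\ne x'$ of stationary points of $h_s+V$, with $x\in A$ and $x\cdot x'>r$, is at most*
$$\operatorname{vol}A\,(Cs)^N\Big(1-r^2+\frac1{s-1}\Big)^{(N-2)/2},$$
*where $C$ depends only on $K$.*

*Proof.* We use the two-point Kac–Rice formula [18]. Write $q=x\cdot x'=\cos\phi$. The covariance $\Gamma$ of the two spherical gradients of $h_s$ satisfies
$$\det\Gamma=(s/N)^{2n}(1-q^{2s-2})^{N-2}(1-\gamma^2),\qquad \gamma=-\tfrac1s\,\partial_\phi^2\cos^s\phi .$$
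Here $\gamma$ is a convex combination of the functions $\cos k\phi$, with positive weight on $k=s$ and $k=s-2$. Hence $1-\gamma^2\ge\phi^2/C_s$ for $\phi\le\pi/2$.

Let $b=-(\nabla V(x),\nabla V(x'))$ and $Q=b^{\mathsf T}\Gamma^{-1}b$. Given that both points are stationary, $J_s$ is a fixed tensor of norm $\sqrt Q$ plus an orthogonal projection of a standard Gaussian tensor. The linear map from $J_s$ to the Hessian has norm at most $2s$ into the Hilbert–Schmidt norm, and $\mathbb E\|\operatorname{Hess}h_s\|_{\rm HS}^2\le s^2N$. By Gaussian concentration, the conditional $L^{4N}$ norm of $\|\operatorname{Hess}(h_s+V)\|_{\rm HS}$ at either point is at most $Cs(\sqrt N+\sqrt Q)$.

The gradient vanishes at both ends of a geodesic of length $\phi$. By Taylor's theorem, the Hessian at $x$ therefore has a singular value at most $\phi(K+C_s|J_s|)$. Bound the product of the other singular values by the inequality of arithmetic and geometric means, and apply Hölder's inequality. The conditional mean of the product of the two absolute determinants is then at most
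$$\phi\,N^{C_s}(Cs)^{2n}\big(1+\sqrt{Q/N}\big)^{2N}.$$

The Gaussian density supplies a factor $e^{-Q/2}$, and $e^{-Q/2}(1+\sqrt{Q/N})^{2N}\le e^{2N}$. The sphere has area $(2\pi e/N)^{N/2}e^{o(N)}$. So the intensity of pairs with respect to $\operatorname{vol}\otimes\operatorname{vol}$ is at most $(Cs)^N(1-q^{2s-2})^{-(N-2)/2}$. Finally, $\phi$ has density at most $\sqrt N(1-q^2)^{(N-2)/2}$, and
$$\frac{1-q^2}{1-q^{2s-2}}\le1-q^2+\frac1{s-1}.\qquad ∎$$

*Proof of Theorem 6.* **The first moment.** For a field $R$ homogeneous of degree $s$, define its jet at $x$ by
$$j_xR=\sqrt N\Big(R,\ \frac{\nabla R}{\sqrt s},\ \frac{\nabla^2R}{\sqrt{2s(s-1)}}\Big),$$
with Euclidean derivatives restricted to the tangent space. The spherical Hessian is $\nabla^2R-sR$. For $R=h_s$, the jet is a standard Gaussian vector.

More generally, suppose $j_xR$ is centered Gaussian with covariance between $1-o_s(1)$ and $1$. Let $\tilde V$ be deterministic, with gradient and Hessian at $x$ bounded by $K+1$. Let $\rho(x,m)$ be the Kac–Rice intensity, with respect to $d\operatorname{vol}\,dm$, of stationary points of $R+\tilde V$ with $-R=m$. For bounded $m$, the density of $(R,\nabla R)$ at $(-m,-\nabla\tilde V)$ is
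$$(N/2\pi s)^{N/2}e^{-N(m^2/2+o_s(1))}.$$
Given these values, the Hessian divided by $s$ satisfies Lemma 7 with $\omega=o_s(1)$. Multiplying by the area of the sphere gives
$$\rho(x,m)=\exp N\big[\tfrac12\log s+\theta(m)+o_s(1)\big]. \tag{4}$$
With $R=h_s$, Markov's inequality now gives the upper bound in the theorem.

**Choosing a center.** Fix a small $\eta>0$. By averaging over unit vectors $v_0$, one of the sets $A_1=A\cap\{x\cdot v_0\ge\eta\}$ has volume at least $e^{-\eta N}\operatorname{vol}A$. Any two points of $A_1$ have overlap at least $2\eta^2-1$.

We next apply a Gaussian tilt, in the spirit of [19]. Let $c\in\mathbb R^N$ maximize $\int_{A_1}e^{-N\eta|x-c|^2/2}d\operatorname{vol}$, and let $\pi$ be the probability measure on $A_1$ proportional to this integrand. Maximality of $c$ says exactly that
$$\int e^{k\cdot(x-c)}d\pi\le e^{|k|^2/(2N\eta)}\qquad\text{for all }k\in\mathbb R^N .$$
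In particular $c$ is the mean of $\pi$. Thus $|c|\le1$ and $d\pi/d\operatorname{vol}\le e^{3\eta N}/\operatorname{vol}A$.

Choose a unit vector $v$ with $c=|c|v$. Let $x_\perp$ be the part of $x$ orthogonal to $v$, and put $z=x_\perp\cdot x'_\perp=(x-c)\cdot x'_\perp$. Then
$$(\pi\otimes\pi)(|z|>a)\le2e^{-N\eta a^2/2}\qquad(a>0). \tag{5}$$

Set $r^2=1-\log^2s/s$ and $A_2=A_1\cap\{|x\cdot v|\le r\}$. The two excluded caps have volume at most $2(\log^2s/s)^{n/2}$. The assumption on $\operatorname{vol}A$ therefore gives $\pi(A_2)\to1$ for large $s$. Also for large $s$, all overlaps in $A_2$ exceed $-r$.

**Conditioning.** As in [20], we expand the field around $v$. Write $h_s=L+R$, where $L$ collects the monomials of degree at most six in $x_\perp$. The two parts are independent. With $\alpha=(x\cdot v)(x'\cdot v)$, their covariances are $1/N$ times
$$\kappa_L=\sum_{j\le6}\binom sj\alpha^{s-j}z^j,\qquad \kappa_R=(\alpha+z)^s-\kappa_L .$$
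Let $\omega=Cs^{13}r^{s-13}$, with $C$ allowed to grow from line to line. Then $\omega=o_s(1)$.

The field $L$ is a sum of seven standard pure fields in $x_\perp$, multiplied by $\binom sj^{1/2}(x\cdot v)^{s-j}$. The derivatives of a pure field of fixed degree are bounded by a constant on the unit ball with high probability [6, Corollary 59]. So with high probability, $L$ and its first two derivatives are at most $\omega$ on $A_2$. We condition on such an $L$, and take $\tilde V=V+L$.

Both $\alpha$ and $z$ are bilinear in $(x,x')$, with operator norm one. By the chain rule, the covariance between two jets of a field with kernel $\kappa(\alpha,z)/N$ has operator norm at most $C$ times the largest partial derivative of $\kappa$ of order at most four. Applied to $\kappa_L$, this shows that $j_xR$ has covariance between $1-\omega$ and $1$ on $A_2$. Hence (4) holds conditionally on $L$.

Now let $x,x'\in A_2$ have $|x\cdot x'|\le r$. For $z'$ between $0$ and $z$ we have $|\alpha+z'|\le r$. All derivatives of $\kappa_R$ of order at most seven at $(\alpha,z')$ are thus at most $\omega$. Since $z^7$ divides $\kappa_R$, those of order at most four at $(\alpha,z)$ are at most $\omega|z|^3$.

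Apply Lemma 8 to the two jets, with $\Delta$ the absolute determinant and $\tau=\omega|z|^3$. By Lemma 7, its hypotheses hold with $\Lambda=C$. The conditional intensity of pairs therefore satisfies
$$\rho_2(x,m;x',m')\le e^{\omega N|z|^3}\rho(x,m)\rho(x',m'). \tag{6}$$

**The second moment.** Choose a closed interval $I'\subset I$ of positive length on which $\theta\ge\theta(I)-\eta$. To each stationary point $x\in A_2$ with $m=-R(x)\in I'$, give the weight
$$\frac{(d\pi/d\operatorname{vol})(x)}{|I'|\,\rho(x,m)}\le w_*:=\frac{e^{-N[\frac12\log s+\theta(I)-5\eta]}}{\operatorname{vol}A}.$$
Let $T$ be the total weight. Then $\mathbb E[T\mid L]=\pi(A_2)\to1$. There are three contributions to $\mathbb E[T^2\mid L]$.

- The diagonal contributes at most $w_*\le(C/\log^3s)^{N/2}$.
- Distinct pairs with overlap above $r$ contribute at most $s(C/\log s)^{N/2}$, with high probability over $L$. This follows by multiplying Lemma 9 by $w_*^2$ and using Markov's inequality.
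- By (6), all other pairs contribute at most $\iint e^{\omega N|z|^3}d\pi\,d\pi$. By (5), the exponent tends to zero in probability. It is at most $\omega Nz^2$, so (5) also gives uniform integrability once $\omega<\eta/4$. The integral tends to one.

For large $s$, it follows that $T\to1$ in probability. Since $|L|\le\omega$, every weighted point has $-h_s\in I$. Hence $\mathcal N\ge T/w_*$, and choosing $5\eta<\delta$ finishes the proof. ∎

*Proof of Theorem 2.* Condition on the guest. With high probability, $V=H-h_s$ satisfies the hypothesis of Theorem 6 with $K$ depending only on $g$, and $|m(x)+h_s(x)|\le C/s$ everywhere.

Suppose $\xi$ contains a summand $c^2q^p$. Then $F$ is convex in $c$, being a limit of convex functions. By (2), it is also touched from above by a smooth function of $c$. It is therefore differentiable, with
$$\partial_cF=c\Big(1-\int q^pd\nu\Big). \tag{7}$$
Likewise $F(\beta^2g)$ is differentiable in $\beta$. The Gärtner–Ellis theorem gives $\frac1N\log\operatorname{vol}\{G\in U\}\to S(U)$. Apply Theorem 6 to $A=\{G\in U\}$, with intervals slightly smaller and slightly larger than $I$. ∎

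*Proof of Theorem 3.* Let $\Xi$ be $\beta G+th'$, or this field with one coefficient changed, and let $\xi$ be its covariance function. The landscape $H$ is kept fixed. We claim that with high probability
$$\frac1N\log\sum_xe^{N[\Xi(x)+ym(x)]}=\frac12\log s+\theta(m_y)+ym_y+F(\xi)+o_s(1), \tag{8}$$
where the sum is over stationary points with $m\in I$.

Condition on everything except $h_s$. The upper bound follows from (4) and Markov's inequality. For the lower bound, $|\Xi|\le C$ with high probability. Cut its range into intervals of length $\eta$, and let $A$ be the level set contributing most to $\int e^{N\Xi}d\operatorname{vol}$. Its volume is at least $e^{-CN}$. Theorem 6, with a short interval around $m_y$, gives (8).

Let $h$ be a pure component of $\beta G+th'$, with degree $p$ and coefficient $c$. Apply (8) at $c$ and at $c\pm\eta$. Chernoff's bound and (7) show that $h(x)$ concentrates under (3). Since $\max|h|$ has bounded second moment,
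$$\mathbb E\Big\langle\Big|h(x)-c\Big(1-\int q^pd\nu_t\Big)\Big|\Big\rangle=o_s(1). \tag{9}$$

(a) The stationary points do not depend on $h'_p$. For a bounded continuous function $\varphi$ of the overlaps of $\ell$ samples, Gaussian integration by parts gives
$$\mathbb E\langle\varphi\,h'_p(x^1)\rangle=t2^{-p}\,\mathbb E\Big\langle\varphi\Big(\sum_{j\le\ell}q_{1j}^p-\ell q_{1,\ell+1}^p\Big)\Big\rangle .$$
By (9), every limiting array therefore satisfies
$$\ell\,\mathbb E[\varphi\,q_{1,\ell+1}^p]=\mathbb E[\varphi]\int q^pd\nu_t+\sum_{j=2}^\ell\mathbb E[\varphi\,q_{1j}^p]\qquad(p\ge2).$$
These powers and the constants span a dense subspace of $C[-1,1]$. So the array obeys the Ghirlanda–Guerra identities, with overlap law $\nu_t$. By Panchenko's theorem, such an array is ultrametric and has the law given by the Ruelle cascade [21, Chapter 2]. Continuity of the Parisi measure gives $\nu_t\to\nu_0$.

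(b) Here we integrate by parts in $J_p$, which moves the stationary points. We control their motion with a cutoff. Choose $\eta>0$ with $m_y\ge2+5\eta$ and $[m_y-2\eta,m_y+2\eta]\subset I$. Condition on an $h_s$ whose first three derivatives are bounded by $C_s$. Give each stationary point a factor $\zeta\in[0,1]$, a product of Lipschitz cutoffs, which equals one when
$$|m-m_y|\le\eta,\qquad \lambda_{\min}(\operatorname{Hess}H)\ge2\eta s,\qquad \max_{p\le D}\|h_p\|_{C^3}\le K .$$
It vanishes if any of these conditions fails by a factor of two. Here $K$ is a large constant.

Put $w=e^{N(\beta u+ym)}$. With high probability, points with $m\in I$ and $\zeta<1$ carry an exponentially small fraction of $\sum w$. For the first condition, this follows from (4), (8) and strict concavity of $\theta$. If the first condition holds and the second fails, the GOE part of the Hessian divided by $s$ has norm above $2+\eta$. That has exponentially small probability, at a rate independent of $s$. By Cauchy–Schwarz and Lemma 7, the intensity (4) then falls exponentially too. The third condition holds with high probability.

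We may thus replace (3) by
$$P(x)=\frac{\zeta(x)^Nw(x)}{1+Z},\qquad Z=\sum_x\zeta^Nw,$$
and the samples are local minima with probability tending to one. The vector field $\sum_xP(x)x^{\otimes p}$ is a bounded Lipschitz function of $J_p$. Let $\partial_x$ denote differentiation in $J_p$ along $\sqrt Nx^{\otimes p}$. Integration by parts gives
$$\mathbb E\sum_xP(x)h_p(x)=\frac1N\mathbb E\sum_x\partial_xP(x)+\frac1{\sqrt N}\mathbb E\sum_xP(x)\operatorname{div}_{J_p}x^{\otimes p}. \tag{10}$$

Where $\zeta>0$, the inverse Hessian has norm at most $1/(\eta s)$. The implicit function theorem gives
$$\operatorname{div}_{J_p}x^{\otimes p}=-\frac{\varepsilon a_p\,ps}{(s-p)\sqrt N}\operatorname{Tr}(\operatorname{Hess}H)^{-1},$$
so the last term in (10) is $O(1/s)$.

Under $\partial_x$, a stationary point $x'$ with $\zeta>0$ moves at speed $O(1/s)$. Hence $\partial_xu(x')=a_p(x\cdot x')^p+O(1/s)$. Stationarity gives $\partial_xE(x')=\varepsilon a_p\frac s{s-p}(x\cdot x')^p$. Since $m=\varepsilon u-E$, we get $\partial_xm(x')=O(1/s)$.

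Finally $|\partial_x\zeta|\le C_s$, so the derivatives of the cutoffs contribute at most
$$C_s\,\mathbb E\sum_{0<\zeta<1}\frac{\zeta^{N-1}w}{1+Z}$$
to (10). The sum tends to zero in probability. It is also bounded uniformly in $N$. Indeed, Bézout's theorem gives $\sum_{\zeta>0}w\le e^{C_sN}$, and Hölder's inequality then gives $\sum\zeta^{N-1}w\le e^{C_s}Z^{1-1/N}$. Thus (10) becomes
$$\mathbb E\langle h_p\rangle=\beta a_p\big(1-\mathbb E\langle q_{12}^p\rangle\big)+o_s(1).$$
Comparison with (9) proves (b). ∎

*Proof of Corollary 4.* A probability measure on $[-1,1]$ is determined by its moments of order at least three. By compactness, it is close to $\nu$ once its moments of orders $3,\dots,D'$ are close enough, for some $D'$. Add a small multiple of $q^3+\dots+q^{D'}$ to $g$, which changes the Parisi measure only slightly. Theorems 1 and 3(b) give the first claim.

For the second claim, it suffices to find a guest without quadratic term whose Parisi measure has an interval in its support. Take
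$$g=\sum_{p=3}^D\frac{q^p}{p(p-1)},$$
with $\beta$ large and then $D$ large. Define $X$, $\Phi$ and $\chi$ using $g$, and let $q_*$ be the largest point of the support.

Testing $q=2/3$ gives $\beta_c\le3$. By Lemma 5, $\beta(1-q_*)=X(q_*)\le3$, so $q_*\ge0.9$. At each positive point of the support, $\Phi'=0$ and $X\le\chi$. In particular,
$$\log\frac1{1-q_*}\ge g'(q_*)=\int_0^{q_*}X^{-2}\,dq. \tag{11}$$
Since $X\le\beta(1-q)$, this forces $q_*\le\bar q$ for some $\bar q<1$ depending only on $\beta$.

As $D\to\infty$, $g''$ tends to $q/(1-q)$ with all derivatives on $[0,\bar q]$. For large $D$, the function $\chi$ is therefore strictly concave on $[0.8,\bar q]$, and $\chi(q_*)\le2\sqrt{1-q_*}$.

If the support missed $[0.8,q_*)$, then $X$ would be affine there. The integral in (11) would be at least
$$\frac{q_*-0.8}{X(0.8)X(q_*)}\ge\frac1{60\sqrt{1-q_*}},$$
which is impossible for large $\beta$. So the support contains some $q_1\in[0.8,q_*)$.

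On any gap of the support within $[q_1,q_*]$, the function $X$ is affine and is at most $\chi$ at both ends. Strict concavity gives $X<\chi$, hence $\Phi''<0$, inside the gap. This contradicts $\Phi'=0$ at both ends. The support thus contains $[q_1,q_*]$. ∎

How wrong can the annealed count be? The Kac–Rice formula [3,6] gives
$$\Sigma_{\rm a}(u,m)=\frac12\log\frac{f''(1)}{f'(1)}+\frac12+\Omega\Big(\frac{sm}{\sqrt{f''(1)}}\Big)-\frac12(u,m)\,\mathsf C^{-1}(u,m)^{\mathsf T},$$
where $\mathsf C/N$ is the covariance of $(u,m)$ at a fixed point. Since $\mathsf C\to\operatorname{diag}(g(1),1)$, for bounded $u$ and $m$ we have
$$\Sigma_{\rm a}=\frac12\log s+\theta(m)-\frac{u^2}{2g(1)}+o_s(1).$$
Theorem 2 replaces the parabola in $u$ by $S(u)$.

For fixed $u>u_*$ there are typically no stationary points at all, although $\Sigma_{\rm a}=\frac12\log s-O(1)$. No model of degree $s$ has annealed complexity above $\frac12\log(s-1)$ [3], so this is the largest possible value up to an additive constant.

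Populations that do exist can be miscounted almost as badly. A point with $G\ge u_*-\eta$ has spherical gradient at most $C\sqrt\eta$. The set of points with such a small gradient has expected volume at most $(C\eta)^{n/2}$. So $S(u)$ decreases continuously to $-\infty$ as $u\uparrow u_*$. Letting $U$ depend on $s$ in Theorem 2, the ratio of quenched to annealed complexity can be made to approach any number in $(0,1)$, with trivial equilibrium throughout.

Both statements already hold in the $3+s$ family. There the annealed formula is asymptotically correct only for $|u|\le1.206\ldots$, and stationary points end at $|u|=1.657\ldots$. These are the critical and ground state energies of the pure cubic model.

The thresholds do not depend on $m$ or $\varepsilon$. For $s=14$, the calculation in [1] suggests that correlations appear among saddles first, and reach the minima as the cubic weight grows. At large $s$, Theorem 3(b) shows that correlated stable minima are present however small that weight is.

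Three restrictions remain. First, at fixed $s$ our errors are small but not zero. We obtain arbitrarily many distinct overlaps, but not an exactly continuous distribution in a single model. Second, for saddles the overlap law is proved only with the weak random weights $t>0$, because the argument for $t=0$ uses a spectral gap. The counts in Theorem 2 need no such weights. Third, our hosts satisfy the convexity condition of Lemma 5, and not the global one used in [1]. Whether global convexity of $\chi$ limits the depth of correlations at given $E$ and $\mu$ is left open.

We have shown that the entropy and the order parameter of any polynomial spherical model without field can be reproduced, to any accuracy, among the stationary points of a model with trivial equilibrium. Knowing that equilibrium states are uncorrelated therefore gives no uniform bound on the error of the annealed complexity, and does not justify any fixed number of steps of replica symmetry breaking.

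**References**

1. J. Kent-Dobias, "When is the average number of saddle points typical?", arXiv:2306.12752.
2. A. Auffinger, G. Ben Arous, and J. Černý, "Random matrices and complexity of spin glasses", Comm. Pure Appl. Math. **66**, 165 (2013).
3. A. Auffinger and G. Ben Arous, "Complexity of random smooth functions on the high-dimensional sphere", Ann. Probab. **41**, 4214 (2013).
4. E. Subag, "The complexity of spherical $p$-spin models: a second moment approach", Ann. Probab. **45**, 3385 (2017).
5. E. Subag and O. Zeitouni, "Concentration of the complexity of spherical pure $p$-spin models at arbitrary energies", arXiv:2109.03163.
6. G. Ben Arous, E. Subag, and O. Zeitouni, "Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime", Comm. Pure Appl. Math. **73**, 1732 (2020), arXiv:1804.10573.
7. D. Belius and M. A. Schmidt, "Complexity of local maxima of given radial derivative for mixed $p$-spin Hamiltonians", arXiv:2207.14361.
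8. B. Huang and M. Sellke, "A constructive proof of the spherical Parisi formula", arXiv:2311.15495.
9. J. Kent-Dobias and J. Kurchan, "How to count in hierarchical landscapes: a full solution to mean-field complexity", Phys. Rev. E **107**, 064111 (2023).
10. J. Kent-Dobias, "Stationary point complexity via minimal supersymmetry breaking", arXiv:2606.28298.
11. A. Crisanti and H.-J. Sommers, "The spherical $p$-spin interaction spin glass model: the statics", Z. Phys. B **87**, 341 (1992).
12. M. Talagrand, "Free energy of the spherical mean field model", Probab. Theory Relat. Fields **134**, 339 (2006).
13. W.-K. Chen, "The Aizenman–Sims–Starr scheme and Parisi formula for mixed $p$-spin spherical models", Electron. J. Probab. **18**, no. 94 (2013).
14. W.-K. Chen and A. Sen, "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models", Comm. Math. Phys. **350**, 129 (2017).
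15. A. Jagannath and I. Tobasco, "Bounds on the complexity of replica symmetry breaking for spherical spin glasses", Proc. Amer. Math. Soc. **146**, 3127 (2018).
16. M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, "Matrix regularizing effects of Gaussian perturbations", Commun. Contemp. Math. **19**, 1750028 (2017).
17. E. Nelson, "The free Markoff field", J. Funct. Anal. **12**, 211 (1973).
18. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6.
19. R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation", Probab. Theory Relat. Fields **176**, 737 (2020).
20. E. Subag, "The geometry of the Gibbs measure of pure spherical spin glasses", Invent. Math. **210**, 135 (2017).
21. D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).
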